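# ON HIDDEN CONCAVITY AND BILINEAR LIFTS FOR ROBUST OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we ask whether a robust optimality theorem with a single worst-case scenario must come from concavity in disguise. We consider smooth, twisted and nondegenerate constraint functions $g(x,v)$ with $x,v\in\mathbb R^n$. Under the strict Ma–Trudinger–Wang condition, $n$ latent variables and an exponential rescaling locally make the constraint concave, for all tight right-hand sides at once. Our main theorem shows that hidden bilinearity, in contrast, is rigid. If $g$ is a quotient of a bilinear function on convex sets of any dimension, then its Hessian in $v$ has a resolvent representation of Loewner–Kraus type. Hence its cross-curvature is a sum of squares, and $g$ is real analytic up to separate changes of variables and separable terms. We classify the quotients of the form $-h(x-v)$ with $\nabla^2h\succ0$ when the lift is finite-dimensional or $n=1$. We also prove that a smooth Riemannian manifold is real analytic if it is the image of a subset of a Hilbert space under a submetry.

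## 1. Introduction

Let $X,\mathcal V\subset\mathbb R^n$ be open, and let $g:X\times\mathcal V\to\mathbb R$ be smooth. For an objective $f$ and an uncertain right-hand side $b$, consider the robust problem

$$(RP)\qquad \inf\{f(x,t)\mid g(x,v)-b(v)\le t,\ \forall v\in\mathcal V\}.$$

In general, its multiplier rule involves several worst-case scenarios. Extending a result of Jeyakumar, Li and Lee [9], Lee and Son [14] proved that one scenario suffices when the uncertainty set is compact and convex and the constraint is concave in the scenario. Two of their examples show that these hypotheses cannot be dropped, while a third has the one-scenario rule without concavity. That example becomes linear when an angle is replaced by a point of the unit disc. Changes of variables which reveal concavity are a standard tool of robust optimization [1]. This raises the question whether one scenario suffices only when concavity is present in some hidden form.

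Optimal transport makes the question precise. The convexity condition isolated in [14, Remark 3.4(ii)], required for all tight right-hand sides, is Loeper's property. On suitably convex domains it is equivalent to the weak curvature condition of Ma, Trudinger and Wang (MTW for short) [10, 18, 19]. Many functions with this property are quotients of bilinear functions. For instance, on positive semidefinite matrices,

$$\operatorname{tr}(x^{1/2}vx^{1/2})^{1/2}=\max\{\operatorname{tr}(\ell^Tk)\mid kk^T=v\}\qquad\text{whenever }\ell\ell^T=x.$$

This construction underlies Lewis's convex analysis of spectral functions [17]. Kim and McCann [11] and Léger, Todeschi and Vialard [15] proved that such quotients have nonnegative cross-curvature. Lebedeva, Petrunin and Zolotov [13] studied the metric version, in which a space is the image of a subset of a Hilbert space under a submetry.

The aim of this paper is to study the converse implications. The answer depends on the kind of hidden structure.

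Concavity in the scenario can be recovered locally. Under the strict MTW condition, one system of $2n$ variables turns (RP), for every tight $b$, into a problem satisfying the hypotheses of [14] (Theorem 3.1).

Bilinearity usually cannot be recovered. For twisted and nondegenerate $g$, a bilinear lift forces a resolvent formula for the Hessian of $g$ (Theorem 3.2), and hence real analyticity in suitable coordinates (Corollary 3.3). No continuity or finite dimension is required of the lift. For $g=-h(x-v)$ with $\nabla^2h\succ0$, we obtain a necessary and sufficient condition when the lift is finite-dimensional or $n=1$ (Theorem 3.4). In the metric setting of [13], analyticity holds even without convexity of the lifted set (Theorem 3.5).

Resolvent formulas of this shape describe operator convex functions, by work of Kraus [12] and of Helton, McCullough and Vinnikov [8]. What is new here is that they follow from the mere existence of a lift. The closest earlier statement is the O'Neill-type inequality for smooth submersions in [11], which concerns only the curvature.

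Section 2 contains definitions and elementary properties of lifts. The theorems are proved in Section 3. Section 4 gives examples with nonnegative cross-curvature and no bilinear or Hilbert space lift.

## 2. Preliminaries

### 2.1. Max functions and cross-curvature

For a symmetric matrix or quadratic form $M$, we write $M[\eta]$ for its value at $\eta$. Except in Theorem 3.5 and Example 4.3, we impose the following conditions.

**Assumptions**

- (A1) $X,\mathcal V\subset\mathbb R^n$ are open, $g$ is $C^\infty$, and $\det\nabla^2_{xv}g\ne0$ (*nondegeneracy*).
- (A2) The maps $\nabla_xg(x,\cdot)$ and $\nabla_vg(\cdot,v)$ are injective for all $x$ and $v$ (*twist*).

Thus the maps in (A2) are diffeomorphisms onto open sets. For $b:\mathcal V\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, put

$$\psi_b(x):=\sup_{v\in\mathcal V}\{g(x,v)-b(v)\},$$

and let $\mathcal V_b(x)$ be the set of maximizers.

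**Definition 2.1.** The function $b$ is *tight on* $X_0\subset X$ if it is a supremum of functions $g(x,\cdot)-c$ with $x\in X_0$ and $c\in\mathbb R$. When $X_0=X$, we simply say *tight*. We say that $g$ has the *one-scenario property* if $\nabla_xg(x,\mathcal V_b(x))$ is convex for every $x$ and every tight $b$.

If (RP) is feasible, replacing $b$ by the tight function $\sup_x\{g(x,\cdot)-\psi_b(x)\}$ does not change its feasible set. Some such normalization is needed, since raising $b$ deletes scenarios. Suppose that, near $x$, the supremum defining $\psi_b$ can be restricted to a compact set. Then the convexity in Definition 2.1 is equivalent to the formula

$$\partial\psi_b(x)=\nabla_xg(x,\mathcal V_b(x))$$

of [14, Theorem 2.4(iii)], from which the one-scenario multiplier rule follows.

**Definition 2.2.** For $q=\nabla_vg(x,v)$, put $M_v(q):=\nabla^2_{vv}g(x,v)$. The *cross-curvature* at $(x,v)$ is the biquadratic form

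$$\mathfrak S(\xi,\eta):=\frac{d^2}{dt^2}\Big|_{t=0}M_v(q+t\xi)[\eta].$$

The *weak MTW condition* requires $\mathfrak S(\xi,\eta)\ge0$ for all orthogonal unit vectors $\xi,\eta$. The *strict MTW condition* requires strict inequality.

Both conditions are unchanged when the roles of $x$ and $v$ are exchanged [10, 19]. We collect the known results that we shall use.

**Theorem 2.1.**

(i) ([10, 18]) *Suppose that all the sets $\nabla_xg(x,\mathcal V)$ and $\nabla_vg(X,v)$ are convex. Then the one-scenario property is equivalent to the weak MTW condition on $X\times\mathcal V$.*

(ii) (Loewner; see [2, Chapter V]) *Let $\varphi\in C^1(-r,r)$ satisfy $\varphi(0)=0$ and $\varphi'(0)=1$. Suppose that the kernel $(\varphi(t)-\varphi(s))/(t-s)$, with diagonal $\varphi'(t)$, is positive semidefinite. Then $\varphi(t)=\int t(1-\tau t)^{-1}d\nu(\tau)$ for a probability measure $\nu$ on $[-1/r,1/r]$.*

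(iii) (Bernstein, Browder [3]) *Let $u$ be smooth on a product of two real balls. Suppose that the functions $u(\cdot,v)$ and $u(x,\cdot)$ extend holomorphically to fixed complex neighbourhoods of these balls, with a common bound. Then $u$ is real analytic.*

### 2.2. Bilinear lifts

The following is the notion of cost submersion of [15], with a bilinear cost upstairs.

**Definition 2.3.** A *bilinear lift* of $g$ consists of nonempty convex subsets $L,K$ of real vector spaces, maps $P:L\to X$ and $Q:K\to\mathcal V$, and a function

$$G(\ell,k)=\beta(\ell,k)+a_1(\ell)+a_2(k),$$

where $\beta$ is affine in each variable, such that:

- (L1) $D(\ell,k):=g(P\ell,Qk)-G(\ell,k)\ge0$ on $L\times K$;
- (L2) for all $\ell\in L$ and $v\in\mathcal V$, there is $k\in Q^{-1}(v)$ with $D(\ell,k)=0$;
- (L3) for all $k\in K$ and $x\in X$, there is $\ell\in P^{-1}(x)$ with $D(\ell,k)=0$.

The maps $P,Q,a_1,a_2$ are arbitrary. The lift is *finite-dimensional* if $L$ and $K$ are.

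Put $K_\ell:=\{k\mid D(\ell,k)=0\}$. The next lemma is the argument of [14, Theorem 2.4], carried out in the lift; see also [15].

**Lemma 2.2.** *Suppose that $g$ has a bilinear lift. Let $\ell\in L$ and $x=P\ell$.*

(i) *For every tight $b$, the function $G(\ell,\cdot)-b\circ Q$ is concave and has supremum $\psi_b(x)$. In particular, $D(\ell,\cdot)$ and $K_\ell$ are convex.*

(ii) *The map $k\mapsto\nabla_xg(x,Qk)$ is affine from $K_\ell$ onto $\nabla_xg(x,\mathcal V)$. Its image is convex, and it has an affine right inverse on every simplex in the image.*

(iii) *For every $x'\in X$, the difference $g(x',v)-g(x,v)$ is a convex function of $\nabla_xg(x,v)$.*

(iv) *The function $g$ has the one-scenario property.*

*The same statements hold with the two variables exchanged.*

*Proof.* (i) By (L1) and (L3),

$$g(x',Qk)-G(\ell,k)=\max_{P\ell'=x'}\{G(\ell',k)-G(\ell,k)\}$$

is a maximum of affine functions of $k$. Subtracting constants and taking a supremum over $x'$ gives the concavity. The value of the supremum follows from (L1) and (L2). For the last assertion, take $b=g(x,\cdot)$.

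(ii), (iii) On $K_\ell$, the convex function above equals $g(x',Qk)-g(x,Qk)$. Put $x'=x+te$, divide by $t$, and let $t\downarrow0$. We find that $\langle\nabla_xg(x,Qk),e\rangle$ is convex for every $e$, hence affine. The map is onto by (L2), and a right inverse on a simplex is obtained by lifting its vertices. Lifting a segment and using (A2) gives (iii).

(iv) The maximizers in (i) form a convex subset of $K_\ell$, which $Q$ maps onto $\mathcal V_b(x)$. Apply (ii), and note that $P$ is onto by (L3). □

## 3. Conditions for hidden concavity and hidden bilinearity

### 3.1. A local converse to the theorem of Lee and Son

Subtracting $\varepsilon\|x-x_0\|^2\|v-v_0\|^2$ from $g$ strictly lowers the cross-curvature at $(x_0,v_0)$. So the strict MTW condition holds whenever the weak one survives all $C^4$-small perturbations. In this case concavity can be restored.

**Theorem 3.1.** *Suppose that the strict MTW condition holds at $(x_0,v_0)$. Then there exist $\lambda>0$, neighbourhoods $X_0$ of $x_0$ and $\mathcal V_0$ of $v_0$, a closed ball $K\subset\mathbb R^{2n}$, and smooth maps*

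$$Q:K\to\mathcal V,\qquad\rho:K\to(0,\infty),\qquad F:X_0\times K\to\mathbb R,$$

*with $F(x,\cdot)$ affine, such that:*

(i) *$F(x,k)\le\rho(k)e^{\lambda g(x,Qk)}$, and for each $(x,v)\in X_0\times\mathcal V_0$ equality holds at some $k\in Q^{-1}(v)$;*

(ii) *$\rho\,e^{\lambda b\circ Q}$ is convex for every $b$ which is tight on $X_0$.*

*Conversely, the existence of such data implies the weak MTW condition at $(x_0,v_0)$.*

*Proof.* Subtracting a linear function of $x$ from $g$ only multiplies $F$ by a positive function of $x$. So we may assume that $x_0=0$ and $\nabla_xg(0,v_0)=0$. For $(y,p)$ near zero, let $v=v(y,p)$ solve $\nabla_xg(y,v)=p$. By Taylor's formula,

$$e^{\lambda(g(x,v)-g(y,v))}=1+\lambda\langle p,x-y\rangle+N_0(x,y,p)[x-y],\tag{3.1}$$

where $N_0$ is smooth and

$$N_0(y,y,p)[\xi]=\tfrac\lambda2\big(\nabla^2_{xx}g(y,v)[\xi]+\lambda\langle p,\xi\rangle^2\big).$$

At the origin, the second derivative of this expression in the direction $\eta$ of $p$ is

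$$\tfrac\lambda2\big(\mathfrak S^*(\eta,\xi)+2\lambda\langle\eta,\xi\rangle^2\big),\tag{3.2}$$

where $\mathfrak S^*$ is the cross-curvature with the variables exchanged. By the strict MTW condition and compactness, we can fix $\lambda$ so that (3.2) is positive for all unit vectors $\xi,\eta$.

**Construction of the maps.** For $k=(y,w)$ near zero and a constant $\Lambda>0$, put

$$\rho_0:=1+\langle w,y\rangle+\Lambda\|y\|^2,\qquad p:=\frac{w}{\lambda\rho_0},\qquad Qk:=v(y,p),$$

$$\rho(k):=\rho_0e^{-\lambda g(y,Qk)},\qquad F(x,k):=1+\langle w+2\Lambda y,x\rangle-\Lambda\|x\|^2.$$

Let $N(x,k):=\rho_0N_0(x,y,p)$ and $\xi:=x-y$. Then (3.1) becomes

$$\rho(k)e^{\lambda g(x,Qk)}-F(x,k)=\Lambda\|\xi\|^2+N(x,k)[\xi].\tag{3.3}$$

**The function (3.3) is convex in $k$.** At the origin, $N$, its first derivatives and its second derivatives in $w$ do not depend on $\Lambda$. Let dots denote derivatives along a line with direction $(\dot y,\dot w)$. There are constants $c,C>0$ independent of $\Lambda$, and a constant $C_\Lambda$, such that

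$$\|N\|\le C,\qquad\|\dot N\|\le C(\|\dot y\|+\|\dot w\|),\qquad\ddot N[\xi]\ge\|\xi\|^2(c\|\dot w\|^2-C_\Lambda\|\dot y\|^2)$$

in a neighbourhood of the origin depending on $\Lambda$. The second derivative of (3.3) is

$$2\Lambda\|\dot y\|^2+2N[\dot y]-4\langle\dot N\xi,\dot y\rangle+\ddot N[\xi].$$

Since $4C\|\xi\|\|\dot y\|\|\dot w\|\le c\|\xi\|^2\|\dot w\|^2+(4C^2/c)\|\dot y\|^2$, it is at least

$$\big(2\Lambda-2C-4C^2/c-4C\|\xi\|-C_\Lambda\|\xi\|^2\big)\|\dot y\|^2.$$

Fix $\Lambda>C+2C^2/c$, and then take $K$ and $X_0$ small. The function (3.3) is now convex and nonnegative, and it vanishes when $y=x$.

The map $k\mapsto(y,Qk)$ is a local diffeomorphism at zero. This gives (i), after shrinking $X_0$ and choosing $\mathcal V_0$. The function in (ii) is a supremum of positive multiples of the convex functions $\rho e^{\lambda g(x,Q\cdot)}$, so it is convex.

**The converse.** By (ii) with $b=g(0,\cdot)$, the set where equality holds in (i) for $x=0$ is convex. On this set $F(0,\cdot)$ is positive and affine, and $F(0,k)e^{\lambda(g(x,Qk)-g(0,Qk))}$ is convex for every $x\in X_0$. As in Lemma 2.2, it follows that $F(0,k)p(k)$ is affine, where $p(k):=\nabla_xg(0,Qk)$. Along a segment $k_s$ in this set we therefore have

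$$p(k_s)=(1-\theta)p(k_0)+\theta p(k_1),\qquad\theta:=sF(0,k_1)/F(0,k_s).$$

Dividing the convexity inequality by $F(0,k_s)$ shows that (3.1), with $y=0$, is convex in $p$ near zero. Dividing its last term by $\|x\|^2$ and letting $x\to0$ along rays, we see that (3.2) is nonnegative. □

To apply Theorem 3.1, take $X_0$ relatively compact in $X$, so that functions tight on $X_0$ are finite and continuous. For such a function $b$, put

$$\tilde g(x,t,k):=e^{-\lambda t}F(x,k)-\rho(k)e^{\lambda b(Qk)}.$$

This function is smooth in $(x,t)$ and concave on the compact convex set $K$, as required in [14]. On $X_0$, the system $\tilde g\le0$ follows from the constraints of (RP), and it implies those with $v\in\mathcal V_0$. If $k$ is active at a feasible point of (RP), then equality holds in (i). Hence $Qk$ is active, and the two constraint gradients are positive multiples of each other. Thus, wherever only scenarios in $\mathcal V_0$ matter, the one-scenario rule for (RP) is an instance of [14, Theorem 3.3].

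### 3.2. Rigidity of bilinear lifts

We now prove the main result.

**Theorem 3.2.** *Suppose that $g$ satisfies (A1)–(A2) and has a bilinear lift. Fix $v_0\in\mathcal V$ and write $M:=M_{v_0}$. Let $\Delta\subset\nabla_vg(X,v_0)$ be a closed $n$-simplex, and let $q_0\in\operatorname{int}\Delta$.*

*Then there exist a real Hilbert space $H$, bounded self-adjoint operators $T(\xi)$ on $H$, and linear maps $A(\xi):\mathbb R^n\to H$, both depending linearly on $\xi\in\mathbb R^n$, with the following property. Whenever $q_0+\xi\in\operatorname{int}\Delta$, the operator $I+T(\xi)$ is positive and invertible, and*

$$M(q_0+\xi)=M(q_0)+M'(q_0)\xi+A(\xi)^*\big(I+T(\xi)\big)^{-1}A(\xi).\tag{3.4}$$

*If the lift is finite-dimensional, one can take $\dim H\le\dim K$.*

*Proof.* Translate $v_0$ to zero, use $q=\nabla_vg(x,0)$ as the coordinate on $X$, and subtract $g(\cdot,0)$ from $g$. These operations preserve the hypotheses and the function $M$. We now have

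$$g(q,v)=\langle q,v\rangle+\tfrac12M(q)[v]+O(\|v\|^3),\qquad\nabla^2_{qq}g(q,v)=O(\|v\|^2)\tag{3.5}$$

as $v\to0$, uniformly on $\Delta$. By Lemma 2.2(iii), with the variables exchanged, each $g(\cdot,v)$ is convex.

Choose $k^\circ\in Q^{-1}(0)$. Lemma 2.2(ii), again with the variables exchanged, gives an affine map $\Delta\ni q\mapsto\ell_q\in L$ with $P\ell_q=q$ and $G(\ell_q,k^\circ)=0$. For every $k$, the function $G(\ell_q,k)=G(\ell_q,k)-G(\ell_q,k^\circ)$ is affine in $q$, and its slope $s(k)$ is affine in $k$. Thus

$$0\le D(\ell_q,k)=g(q,Qk)-\langle s(k),q\rangle-c(k)\qquad(q\in\Delta)\tag{3.6}$$

for some function $c$.

Extend $q_0$ to a dense sequence $q_0,q_1,\dots$ in $\operatorname{int}\Delta$. Let $E_0,E_1,\dots$ be copies of $\mathbb R^n$. For $z=(z_i)$ in their algebraic direct sum $\mathcal E$, put $\sigma z:=\sum_iz_i$. We first fix $m\ge1$ and work on $\mathcal E_m:=E_0\oplus\dots\oplus E_{m-1}$. The constants may depend on $m$.

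**A family of convex functions.** We have $\nabla_qg(q_i,0)=0$. By Lemma 2.2(ii), there are affine maps $\eta\mapsto k_i(\eta)$, defined near $0\in\mathbb R^n$, such that

$$D(\ell_{q_i},k_i(\eta))=0,\qquad\nabla_qg(q_i,Qk_i(\eta))=\eta.$$

Assumptions (A1)–(A2) give $Qk_i(\eta)=O(\|\eta\|)$. For $k=k_i(\eta)$, the nonnegative function (3.6) vanishes at the interior point $q_i$. Hence $s(k_i(\eta))=\eta$, and (3.6) is the first-order Taylor remainder of $g(\cdot,Qk_i(\eta))$ at $q_i$. By (3.5),

$$D(\ell_q,k_i(\eta))\le C\|\eta\|^2\qquad(q\in\Delta).\tag{3.7}$$

For small $z\in\mathcal E_m$, define

$$k(z):=\frac1m\sum_{i<m}k_i(mz_i),\qquad R_q(z):=D(\ell_q,k(z)).$$

Then $s(k(z))=\sigma z$. By Lemma 2.2(i), the function $R_q$ is convex and

$$0\le R_q(z)\le\frac1m\sum_{i<m}D(\ell_q,k_i(mz_i)).$$

Together with (3.7), this shows that $R_q(z)=O(\|z\|^2)$ uniformly on $\Delta$, and that $R_{q_i}$ vanishes on $E_i$.

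**The dependence on $q$.** The function $q\mapsto R_q(z)$ is convex, nonnegative and $O(\|z\|^2)$ on $\Delta$. Its gradient at $q_0$ is therefore $O(\|z\|^2)$. By (3.6), this says that

$$\nabla_qg(q_0,Qk(z))=\sigma z+O(\|z\|^2).$$

The map $\nabla_qg(q_0,\cdot)$ is a diffeomorphism onto an open set, fixes zero, and has identity derivative there. Hence $Qk(z)=\sigma z+O(\|z\|^2)$. Substituting in (3.5) and (3.6), we obtain

$$R_q(z)=\tfrac12M(q)[\sigma z]+(\text{an affine function of }q)+O(\|z\|^3).\tag{3.8}$$

**Passage to quadratic forms.** The functions $2\varepsilon^{-2}R_q(\varepsilon z)$ are convex on balls exhausting $\mathcal E_m$ as $\varepsilon\downarrow0$, and they lie between $0$ and $C\|z\|^2$. Along some sequence they converge locally uniformly when $q$ is a vertex of $\Delta$. By (3.8), they then converge for every $q\in\Delta$.

The limits $r_q$ are convex on $\mathcal E_m$ and have at most quadratic growth. Moreover, $r_q(z)-M(q)[\sigma z]$ is affine in $q$, and $r_{q_i}$ vanishes on $E_i$. A finite convex function which is bounded above on a subspace is invariant under translations by that subspace. So $r_{q_i}$ is invariant under $E_i$.

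Convolve $r_q$ with the standard Gaussian density, and let $B_q$ be half the Hessian of the result at zero. These quadratic forms satisfy

$$B_q\succeq0,\qquad B_q-M(q)[\sigma\,\cdot\,]\ \text{ is affine in }q\in\Delta,\qquad B_{q_i}|_{E_i}=0.\tag{3.9}$$

All the functions above are invariant under the kernel of the linear part of $z\mapsto k(z)$. Hence $\operatorname{rank}B_q\le\dim K$.

By (3.9), for $\eta\in E_i$ the function $q\mapsto B_q[\eta]$ vanishes to first order at $q_i$. Therefore

$$B_q|_{E_i}=M(q)-M(q_i)-M'(q_i)(q-q_i),\tag{3.10}$$

independently of $m$. By the Cauchy–Schwarz inequality, each off-diagonal block is also bounded independently of $m$. Let $m\to\infty$ along a diagonal subsequence for which every block converges at the vertices of $\Delta$. We obtain forms $B_q$ on all of $\mathcal E$ which satisfy (3.9), (3.10) and the rank bound.

**The resolvent formula.** On $\mathcal N:=\ker\sigma$, the form $B_q$ is affine in $q$ and nonnegative on $\Delta$. Let $H$ be the completion of $\mathcal N$, modulo null vectors, with respect to $B_{q_0}$. If $q_0\pm\xi\in\Delta$, then $|B_{q_0+\xi}[z]-B_{q_0}[z]|\le B_{q_0}[z]$ on $\mathcal N$. Consequently,

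$$B_{q_0+\xi}[z]=\langle(I+T(\xi))z,z\rangle\qquad(z\in\mathcal N),$$

where $T(\xi)$ is bounded, self-adjoint and linear in $\xi$. If $q_0+\xi\in\operatorname{int}\Delta$, then $I+(1+\delta)T(\xi)\succeq0$ for some $\delta>0$. So $I+T(\xi)\succeq\frac\delta{1+\delta}I$.

Let $\eta\in E_0$ and $z\in\mathcal N$. By (3.9), the mixed term $B_{q_0+\xi}(\eta,z)$ is affine in $\xi$. By the Cauchy–Schwarz inequality, it vanishes at $\xi=0$ and defines a bounded functional of $z\in H$. It therefore equals $\langle A(\xi)\eta,z\rangle$, with $A$ linear in $\xi$. Completing the square gives

$$\inf_{z\in\mathcal N}B_{q_0+\xi}[\eta+z]=B_{q_0+\xi}[\eta]-\big\langle(I+T(\xi))^{-1}A(\xi)\eta,A(\xi)\eta\big\rangle.$$

If $q_0+\xi=q_i$, the infimum is zero, because the copy of $\eta$ in $E_i$ belongs to $\eta+\mathcal N$. In view of (3.10) for $E_0$, this proves (3.4) at every $q_i$. By continuity, it holds on $\operatorname{int}\Delta$. □

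**Corollary 3.3.** *Suppose that $g$ satisfies (A1)–(A2) and has a bilinear lift. Then the following statements hold.*

(i) *The cross-curvature at each point is a sum of squares of bilinear forms.*

(ii) *Each $M_v$ is real analytic, and $\frac{d^{2j}}{dt^{2j}}M_v(q+t\xi)\succeq0$ for all $j\ge1$.*

(iii) *Near each point, $g$ becomes real analytic after separate smooth changes of the variables $x$ and $v$ and the subtraction of a function of $x$ and a function of $v$.*

*Proof.* The last term of (3.4) has the expansion $\sum_{j\ge0}A(\xi)^*(-T(\xi))^jA(\xi)$. This gives (ii). It also gives $\mathfrak S(\xi,\eta)=2\|A(\xi)\eta\|^2$, which proves (i), since the vectors $A(\xi)\eta$ span a finite-dimensional space.

For (iii), translate the point to $(0,0)$ and subtract separable terms so that $g(x,0)=g(0,v)=0$. Take $\nabla_xg(0,v)$ as the new variable $v$, and then $\nabla_vg(x,0)$ as the new variable $x$. The second change has identity derivative at zero. We therefore have

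$$\nabla_xg(0,v)=v,\qquad\nabla_vg(x,0)=x.$$

For all small $v$, the set $\nabla_vg(X,v)$ contains a fixed simplex, which contains a ball of radius $r$ about zero. In (3.4) with $q_0=0$ we then have $\|T(\xi)\|\le\|\xi\|/r$. Also $\|A(\xi)\|\le C\|\xi\|$ uniformly in $v$, by the formula for $\mathfrak S$. So $M_v$ extends holomorphically to the complex ball of radius $r/4$, with a bound independent of $v$. The extension is continuous in $v$, because its Taylor coefficients are.

The curve $q(t):=\nabla_vg(x,tv)$ satisfies

$$q'(t)=M_{tv}(q(t))v,\qquad q(0)=x,\qquad g(x,v)=\int_0^1\langle q(t),v\rangle\,dt.$$

For small real $v$, this differential equation has a bounded solution on $[0,1]$ for every complex $x$ with $\|x\|<r/8$, and the solution is holomorphic in $x$. Thus the functions $g(\cdot,v)$ have uniformly bounded holomorphic extensions to a fixed ball. By symmetry, so do the functions $g(x,\cdot)$. Theorem 2.1(iii) completes the proof. □

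### 3.3. Clearance constraints

A constraint which keeps $x$ away from an uncertain point $v$ leads to

$$g(x,v)=-h(x-v),\qquad X=\mathcal V=\mathbb R^n,$$

where $h$ is smooth and $\nabla^2h\succ0$. Assumptions (A1)–(A2) hold. Subtracting an affine function from $h$ changes $g$ by separable terms, so we assume that $h(0)=0$ and $\nabla h(0)=0$. The conjugate $h^*$ is smooth on the open convex set $\Omega:=\nabla h(\mathbb R^n)$, and $M_v=-(\nabla^2h^*)^{-1}$.

Consider the representation

$$\nabla^2h^*(q)=\int_\Sigma\frac{\theta\theta^T}{1+\tau\langle\theta,q\rangle}\,d\nu(\tau,\theta)\qquad(q\in\Omega),\tag{3.11}$$

where $\nu$ is a finite positive measure with compact support $\Sigma\subset\mathbb R\times\mathbb R^n$, and the denominator is positive on $\Sigma\times\Omega$. For finite $\Sigma$, it means that $h^*$ is a convex quadratic polynomial plus a finite sum of entropy terms $\alpha_j\log\alpha_j$, with each $\alpha_j$ affine and positive on $\Omega$.

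**Theorem 3.4.** *Let $g(x,v)=-h(x-v)$ be as above.*

(i) *If (3.11) holds, then $g$ has a bilinear lift.*

(ii) *If $n=1$, then $g$ has a bilinear lift if and only if (3.11) holds.*

(iii) *For every $n$, the function $g$ has a finite-dimensional bilinear lift if and only if (3.11) holds with $\Sigma$ finite.*

The construction in (i) is a real analogue of the toric reduction behind Guillemin's potentials [7].

*Proof.* (i) Put

$$h_\tau(u):=\frac{e^{\tau u}-1-\tau u}{\tau^2},\qquad e_\tau(s):=\frac{\log(1+\tau s)}\tau,$$

with the limiting values $u^2/2$ and $s$ at $\tau=0$. Then $(h_\tau^*)'=e_\tau$, and (3.11) gives $h^*(q)=\int h_\tau^*(\langle\theta,q\rangle)\,d\nu$ on $\Omega$.

Let $L=K$ be the convex set of continuous functions $\ell$ on $\Sigma$ with $1+\tau\ell>0$. Define

$$P\ell:=\int\theta\,e_\tau(\ell)\,d\nu,\qquad Qk:=-\int\theta\,e_\tau(k)\,d\nu,\qquad G(\ell,k):=-\int h_\tau\big(e_\tau(\ell)+e_\tau(k)\big)\,d\nu.$$

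The identity

$$h_\tau(e_\tau(\ell)+e_\tau(k))=\ell k+h_\tau(e_\tau(\ell))+h_\tau(e_\tau(k))$$

shows that $G$ has the required form. Fenchel's inequality gives

$$-G(\ell,k)\ge\langle q,P\ell-Qk\rangle-h^*(q)\qquad(q\in\Omega).$$

Taking $q=\nabla h(P\ell-Qk)$ proves (L1).

Given $\ell$ and $v$, put $q:=\nabla h(P\ell-v)$ and $k:=(\langle\theta,q\rangle-\ell)/(1+\tau\ell)$. Then $k\in K$ and $e_\tau(\ell)+e_\tau(k)=e_\tau(\langle\theta,q\rangle)$. Hence $P\ell-Qk=\nabla h^*(q)$, so that $Qk=v$, and Fenchel's inequality is an equality. This proves (L2), and (L3) is symmetric. The lift is finite-dimensional if $\Sigma$ is finite.

(ii) Suppose that a lift exists, for the moment with $n$ arbitrary. Apply Theorem 3.2 with $q_0=0$. The affine family of operators

$$\begin{pmatrix}-M(0)-M'(0)q&A(q)^*\\A(q)&I+T(q)\end{pmatrix}$$

has Schur complement $-M(q)\succ0$. So it is positive and invertible on $\operatorname{int}\Delta$, and the upper left block of its inverse is $\nabla^2h^*(q)$. Normalizing its value at zero to the identity, we get

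$$\nabla^2h^*(q)=E^*(I+\widehat T(q))^{-1}E,\tag{3.12}$$

where $E$ is a fixed linear map and $\widehat T(q)$ is self-adjoint and linear in $q$.

For $n=1$, the spectral theorem turns (3.12) into (3.11) on $\operatorname{int}\Delta$, with $\theta=1$. The moments of the compactly supported measure are determined by the Taylor series of $h^*$ at zero. Hence the measure does not depend on $\Delta$, and we may let $\Delta$ exhaust $\Omega$.

(iii) Sufficiency was proved in (i). For a finite-dimensional lift, $\widehat T(q)$ in (3.12) is a symmetric matrix. Choose a ball of vectors $\xi$ on which its distinct eigenvalues $\mu_j(\xi)$ and eigenprojections $\Pi_j(\xi)$ are smooth, and put $W_j:=E^*\Pi_jE\succeq0$. Shrink the ball so that each $\mu_j$ and each $W_j$ vanishes either identically or nowhere. For small $t$,

$$\nabla^2h^*(t\xi)=\sum_j\frac{W_j(\xi)}{1+t\mu_j(\xi)}.$$

Differentiating the entry $(a,b)$ with respect to $\xi_c$ gives

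$$t\,\partial_{abc}h^*(t\xi)=\sum_j\left(\frac{\partial_c(W_j)_{ab}}{1+t\mu_j}-\frac{t\,(W_j)_{ab}\,\partial_c\mu_j}{(1+t\mu_j)^2}\right).$$

The functions $(1+t\mu_j)^{-1}$ and $t(1+t\mu_j)^{-2}$ of $t$ are linearly independent. Therefore both $\partial_c(W_j)_{ab}$ and $(W_j)_{ab}\partial_c\mu_j$ are symmetric in $a,b,c$.

Fix $j$ with $\mu_j\ne0$ and $W_j\ne0$, and drop the index. Euler's identity gives $\langle\nabla\mu,\xi\rangle=\mu\ne0$. The second symmetry then shows that $W=\theta\theta^T$ for a smooth vector $\theta$ parallel to $\nabla\mu$. In particular, $\langle\theta,\xi\rangle\ne0$.

Since $W$ is homogeneous of degree zero, the first symmetry gives $(\partial_cW)\xi=0$, that is,

$$\langle\theta,\xi\rangle\,\partial_c\theta+\langle\partial_c\theta,\xi\rangle\,\theta=0.$$

Taking the inner product with $\xi$ yields $\langle\partial_c\theta,\xi\rangle=0$, and hence $\partial_c\theta=0$. Write $\nabla\mu=\tau\theta$. Then $\mu=\tau\langle\theta,\xi\rangle$, and differentiating this identity shows that $\tau$ is constant.

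If some $\mu_j$ vanishes identically, its matrix $W_j$ is also constant, because $\sum_jW_j=E^*E$. It contributes finitely many terms with $\tau=0$.

We have proved (3.11), with a finite sum, on an open set near zero. By Corollary 3.3(ii), it extends to the convex subset of $\Omega$ on which all the denominators are positive. This subset is all of $\Omega$, since otherwise the sum would be unbounded near a point of $\Omega$. □

On a Riemannian manifold $\mathcal M$, the corresponding constraint function is $g=-d^2/2$. Let $\mathcal S$ be a nonempty subset of a Hilbert space. A map $\pi:\mathcal S\to\mathcal M$ is a *submetry* if it is 1-Lipschitz and, for all $a\in\mathcal S$ and $y\in\mathcal M$, some $a'\in\pi^{-1}(y)$ satisfies $\|a'-a\|=d(\pi a,y)$. We call $a'$ a *lift of $y$ from $a$*. This is Definition 2.3 with $G(a,a')=-\|a-a'\|^2/2$ and $P=Q=\pi$, except that $\mathcal S$ need not be convex.

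**Theorem 3.5.** *Let $\mathcal M$ be a connected $C^\infty$ Riemannian manifold without boundary. If there is a submetry from a subset of a Hilbert space onto $\mathcal M$, then the metric of $\mathcal M$ is real analytic in normal coordinates near each point.*

*Proof.* We work in a small geodesically convex ball, and all tangent vectors to which we apply the exponential map are short.

**Geodesics lift linearly.** Let $a\in\mathcal S$, $x=\pi a$ and $u\in T_x\mathcal M$. Any lifts from $a$ of $\exp_xu$ and $\exp_x(-u)$ are at distance $\|u\|$ from $a$, and at distance at least $2\|u\|$ from each other. So they are unique and have the form $a\pm\iota_a(u)$. Comparing $tu$ with $-u$ in the same way gives $\iota_a(tu)=t\iota_a(u)$ for $0<t\le1$. Hence

$$\|\iota_a(u)-\iota_a(u')\|\ge\lim_{t\downarrow0}t^{-1}d(\exp_xtu,\exp_xtu')=\|u-u'\|.$$

Thus $\langle\iota_a(u),\iota_a(u')\rangle\le\langle u,u'\rangle$, and replacing $u'$ by $-u'$ gives equality. So $\iota_a$ extends to a linear isometric embedding of $T_x\mathcal M$.

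Let $a'\in\mathcal S$ be close to $a$, and write $\pi a'=\exp_xw$, so that $\|w\|\le\|a'-a\|$. For fixed $u$, the first variation formula gives

$$\|a'-a-\iota_au\|^2\ge d(\exp_xw,\exp_xu)^2=\|u\|^2-2\langle u,w\rangle+O(\|w\|^2).$$

Using both $u$ and $-u$, we conclude that

$$w=\iota_a^*(a'-a)+O(\|a'-a\|^2).\tag{3.13}$$

**Jacobi fields form a positive kernel.** Let $\gamma(t)=\exp_x(t\theta)$, where $\|\theta\|=1$ and $|t|<r$. Here $r>0$ is small and independent of $\theta$. Put $a_t:=a+t\iota_a\theta$ and $\iota_t:=\iota_{a_t}$, and use a parallel orthonormal frame along $\gamma$. Let $J(\cdot,s)$ be the matrix Jacobi field with $J(s,s)=0$ and $\partial_tJ(s,s)=I$.

Uniqueness of lifts gives $\iota_s\gamma'(s)=\iota_a\theta$. Therefore the lift from $a_s$ of $\exp_{\gamma(s)}((t-s)(\gamma'(s)+\varepsilon u))$ is $a_t+\varepsilon(t-s)\iota_su$. Apply (3.13) at $a_t$ and let $\varepsilon\to0$. We obtain

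$$J(t,s)=(t-s)\,\iota_t^*\iota_s.\tag{3.14}$$

Let $C$ and $S$ be the matrix Jacobi fields with $C(0)=S'(0)=I$ and $C'(0)=S(0)=0$. For $r$ small, $C(t)$ is invertible. The Wronskian identities show that $Z:=C^{-1}S$ is symmetric, that $Z'=(C^TC)^{-1}$, and that

$$J(t,s)=C(t)\big(Z(t)-Z(s)\big)C(s)^T.$$

By (3.14), for every unit vector $\eta$,

$$\frac{Z(t)[\eta]-Z(s)[\eta]}{t-s}=\big\langle\iota_tC(t)^{-T}\eta,\ \iota_sC(s)^{-T}\eta\big\rangle,$$

including on the diagonal. This kernel is positive semidefinite. Theorem 2.1(ii) and polarization now give

$$Z(t)=tI+\sum_{j\ge2}Z_jt^j,\qquad\|Z_j\|\le r^{1-j}\qquad(|t|<r).$$

**The metric is analytic.** In normal coordinates at $x$, the metric tensor $\mathsf m$ satisfies

$$\mathsf m(t\theta)=t^{-2}S(t)^TS(t)=\frac{Z(t)}t\,Z'(t)^{-1}\,\frac{Z(t)}t.$$

For complex $|t|\le r/10$, we have $\|Z'(t)-I\|<1/4$ and $\|Z(t)/t\|\le10/9$. So the right-hand side is holomorphic and bounded by $2$ on this disc, for every $\theta$.

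It follows that $\mathsf m$ is, near zero, the sum of its homogeneous Taylor polynomials $\mathsf m_j$, and that $\|\mathsf m_j\|\le2(10/r)^j$ on the real unit sphere. By polarization, passing to the complex unit sphere costs at most a factor exponential in $j$. Hence the series converges uniformly in a complex neighbourhood of zero. □

*Remark 3.6.* (i) In the last proof, $Z$ extends to the upper half-plane with positive imaginary part. Lempert and Szőke [16] found this property for manifolds whose whole tangent bundle carries an adapted complex structure.

(ii) Theorem 3.1 is local, and its existence part does not cover the case where the MTW condition holds only weakly. We do not claim that (3.4) is sufficient for a bilinear lift in general. We also do not know whether (3.11) is necessary for an infinite-dimensional lift when $n\ge2$.

## 4. Examples

Our first example shows that nonnegative cross-curvature does not imply a bilinear lift, even for analytic functions with $n=1$.

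**Example 4.1.** Let $g(x,v)=-h(x-v)$ on $\mathbb R\times\mathbb R$, with $h(0)=h'(0)=0$.

If $h''(z)=\operatorname{sech}^2z$, then $\Omega=(-1,1)$ and

$$(h^*)''(q)=\frac12\left(\frac1{1+q}+\frac1{1-q}\right).$$

The proof of Theorem 3.4(i) gives a two-dimensional bilinear lift.

If $h''(z)=\operatorname{sech}z$, then $h'(z)=\arctan(\sinh z)$, so $\Omega=(-\pi/2,\pi/2)$ and $M_v(q)=-\cos q$. The cross-curvature is positive everywhere. However, $M_v^{(4)}(0)=-1$. By Corollary 3.3(ii), there is no bilinear lift of any dimension.

Next we give an open set of constraint functions with the one-scenario property and no bilinear lift.

**Example 4.2.** Choi [4] constructed a nonnegative biquadratic form $S_0$ on $\mathbb R^3\times\mathbb R^3$ which is not a sum of squares of bilinear forms. The cone of such sums is closed. Hence $S:=S_0+\varepsilon\|x\|^2\|v\|^2$ is not a sum of squares for small $\varepsilon>0$. Let

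$$g(x,v):=\langle x,v\rangle+S(x,v),$$

and let $X=\mathcal V$ be a small ball about zero. We have $M_0(q)[\eta]=2S(q,\eta)$, so the cross-curvature at the origin is $4S$.

If the ball is small enough, then (A1)–(A2) hold up to the boundary, the gradient images are uniformly convex, and the cross-curvature is positive. These properties persist under $C^4$-small smooth perturbations, as does the failure of the sum of squares condition at the origin.

Every such perturbation has the one-scenario property by Theorem 2.1(i), and is locally concave in latent variables by Theorem 3.1. By Corollary 3.3(i), it has no bilinear lift. Neither does any extension of it to larger domains which satisfies (A1)–(A2).

Finally, we apply Theorem 3.5 to closed surfaces.

**Example 4.3.** The round sphere $S^2$ is the image of a Hilbert space under a submetry [13, 21]. Take a smooth metric, arbitrarily $C^\infty$-close to the round one, which is round on an open set but does not have constant curvature.

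If the perturbation is small enough, the injectivity domains are convex [6] and $-d^2/2$ has nonnegative cross-curvature off the cut locus [5]. The metric is not real analytic, since its curvature would then be constant. By Theorem 3.5, this surface is not the image of any subset of a Hilbert space under a submetry. The same holds if lifts are required to exist only up to an arbitrarily small error, because they become exact in an ultrapower of the Hilbert space.

By [13], convex injectivity domains and nonnegative cross-curvature imply all bipolar comparisons, while all tree comparisons together are equivalent to the existence of such a submetry. Hence the bipolar comparisons do not imply all tree comparisons, even for nearly round metrics on $S^2$.
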